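# Large Margin Implies Low Degree for Euclidean Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which classifiers can be expressed with a large margin by some Euclidean kernel, that is, a kernel depending only on the norms and the inner product of its inputs. Over the hypercube, the answer is that only low-degree polynomial threshold functions can. On each layer, every classifier of margin $1/B$ is the sign of a polynomial of degree $\log B\cdot\log n\cdot(\log\log n)^{O(1)}$. This is optimal up to the last factor. The bound holds at every point, with no assumption on the data distribution or on the smoothness of the kernel. It determines the best Euclidean margin of every individual function, and the margin complexity of every permutation-invariant class, up to polylogarithmic factors in the exponent. The proof builds uniform rational approximations from a Newton expansion whose nodes are chosen by the Weighted Majority algorithm.

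## 1 Introduction

One reason to prefer a Gaussian or Laplacian kernel to a polynomial kernel of low degree is that its feature space contains monomials of every degree. Standard learning guarantees, however, cover only classifiers with a large margin. It is not clear how much the high degrees contribute under this constraint.

Kothari and Livni [KL] introduced a setting in which one can ask this for all the usual kernels at once. They call a kernel *Euclidean* if it depends only on the norms and the inner product of its inputs. Using the Johnson scheme, they showed that over $\{0,1\}^n$ one universal kernel simulates all Euclidean kernels, with a polynomial loss in margin. They deduced that no Euclidean kernel approximates conjunctions with small norm. Their universal kernel uses every degree, and their work does not describe the classifiers it expresses. We therefore ask:

> *Can a Euclidean kernel separate, with a large margin, anything that a low-degree polynomial cannot?*

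There are two reasons to expect that it can. First, the indicator of a point in the middle layer of the cube has norm $1$ for a Euclidean kernel, yet approximating it uniformly takes degree $\Omega(\sqrt n)$, by symmetrization and [NS]. Second, over real inputs the answer is yes. A narrow Gaussian kernel separates $2m$ alternately labeled points on a circle with margin $\Omega(1/\sqrt m)$, while a separating polynomial needs degree $m$.

Our main result is that over the hypercube the answer is no. On each layer, every function of norm $B$ in a Euclidean kernel space is uniformly close to a *ratio* of two polynomials of degree about $\log B\log n$. The denominator is positive, so the numerator alone makes the same predictions wherever the margin holds. Working layer by layer is necessary, because Euclidean kernels express every Boolean function of the Hamming weight, including parity. For Gaussian kernels and their mixtures, one polynomial works on the whole cube.

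Conversely, a threshold function of low degree and small weight has a large margin for the polynomial kernel. So at the quasi-polynomial scale, and on each layer, the whole Euclidean family has exactly the power of the low-order, small-weight perceptrons of Minsky and Papert [MP].

### 1.1 Related Work

A *polynomial approximation barrier* for rotation-invariant kernels is known in high-dimensional regression. Ghorbani, Mei, Misiakiewicz and Montanari [GMMM] proved it for the uniform distribution on the sphere. Donhauser, Wu and Yang [DWY] extended it to a wider family of distributions, and [KRM] gives recent bounds for anisotropic Gaussian data. These results concern mean squared error, for distributions whose samples are nearly orthogonal. The point indicator shows that the barrier fails for uniform approximation. We show that on the cube it holds for classification under *every* distribution.

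The closest worst-case results come from communication complexity. Margin is equivalent to discrepancy [LS], and Sherstov's pattern matrix method [Sh] converts threshold degree into discrepancy bounds. Gollakota, Karmalkar and Klivans [GKK] use pattern matrices to show that the polynomial kernel is nearly optimal for distribution-free approximation of suitably closed classes. This method bounds the margin of a class obtained from a function by composing it with a gadget on more variables. It does not bound the Euclidean margin of the function itself. The lower bound in [KL], which builds on [KS], is specific to conjunctions. Our bounds apply to every function as it is given. For kernels invariant under translations of the cube, the analogous characterization is by threshold weight [CM]. There the margin does not limit the degree, as parities show.

The use of rational approximation to build threshold representations comes from Newman [Ne] and from Beigel, Reingold and Spielman [BRS]. Applied to each support vector separately, it gives degree polynomial in $B$, because the denominators multiply. To reach $\log B$ we combine Newton's formula, in a multivariate form related to Kergin interpolation [Ke], with the potential argument of Littlestone and Warmuth [LW]. A noiseless precursor is the fact that a decision tree with $N$ leaves has threshold degree $O(\log N)$ [Bl].

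## 2 Problem Setup and Notations

Throughout, $n\ge16$, logarithms are natural, and implied constants are absolute. The notation $\tilde O$ hides only a factor $(\log\log n)^{O(1)}$. We write $d(x,y)$ for Hamming distance, $d(x,A)$ for the distance to a set, and $\bar x$ for the complement of $x$. The $p$-th layer is $S_{p,n}=\{x\in\{0,1\}^n:\sum_i x_i=p\}$. The *weight* $\mathrm{wt}(P)$ of a polynomial is the sum of the absolute values of its coefficients.

All kernels $k(x,y)=\langle\phi(x),\phi(y)\rangle$ are normalized so that $k(x,x)\le1$. A function has *norm at most $B$* for $k$ if it equals $\langle w,\phi(\cdot)\rangle$ with $\|w\|\le B$.

**Definition 1 (Euclidean kernels [KL]).** A kernel is *Euclidean* if $k(x,y)$ is a function of $\|x\|$, $\|y\|$ and $\langle x,y\rangle$. The class $\mathcal J_n(B)$ consists of the functions on $\{0,1\}^n$ of norm at most $B$ for some Euclidean kernel. The class $\mathcal J_{p,n}(B)$ is defined in the same way on $S_{p,n}$.

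Two examples will be used. The *polynomial kernel* is
$$k_D(x,y)=\Big(\frac{1+\langle x,y\rangle}{1+n}\Big)^D.$$
A *Gaussian mixture* is a kernel $\int e^{-\tau\|x-y\|^2}d\nu(\tau)$, where $\nu$ is a probability measure on $[0,\infty)$. The Laplacian, Matérn and inverse multiquadric kernels are of this form [Sc].

**Definition 2 (Margin and threshold degree).** A *labeling* is a $\pm1$-valued function $h$ on a nonempty subset of the cube. A function $f$ *separates* $h$ if $h(x)f(x)\ge1$ on the domain of $h$. The *Euclidean margin complexity* $\mathrm{mc}(h)$ is the infimum of all $B$ such that some $f\in\mathcal J_n(B)$ separates $h$. The *threshold degree* $\deg_\pm(h)$ is the least degree of a polynomial that separates $h$.

## 3 Main Results

The main theorem is proved in Appendix A.

**Theorem 1.** *Let $B\ge1$, $0<\epsilon\le1/2$ and $f\in\mathcal J_{p,n}(B)$. There are polynomials $P,Q$ of degree at most*
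$$D=\tilde O\big(\log(B/\epsilon)\cdot\log n\big)$$
*and weight $n^{O(D)}$ such that*
$$Q(x)\ge1\quad\text{and}\quad\Big|f(x)-\frac{P(x)}{Q(x)}\Big|\le\epsilon\qquad\text{for all }x\in S_{p,n}.$$
*In particular, taking $\epsilon=1/2$, every labeling separated by $f$ is separated by the polynomial $2P$, of degree $\tilde O(\log(2B)\log n)$.*

*If $f$ has norm at most $B$ for a Gaussian mixture, the same holds with $\{0,1\}^n$ in place of $S_{p,n}$.*

The polynomial depends only on $f$. Under every distribution of labeled examples on the layer, the classification error of $\mathrm{sign}(P)$ is therefore at most the hinge loss of $f$.

### 3.1 Corollaries and Tightness

#### 3.1.1 Optimality of the degree

Both logarithms in Theorem 1 are needed, and they multiply. The proof is in Appendix B.

**Theorem 2.** *Let $n$ be large and $\log^2n\le B\le e^{\sqrt n}$. There is a labeling $h$ of a subset of $S_{\lfloor n/2\rfloor,n}$ that is separated with norm at most $B$ by a Gaussian mixture, and has*
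$$\deg_\pm(h)=\Omega(\log B\cdot\log n).$$
*If $B\ge n^2$, then $h$ can be taken to be defined on the entire layer.*

We do not know whether the remaining factor $(\log\log n)^{O(1)}$ can be removed. The absolute constants in Theorem 1 are very large, and we have not tried to optimize them.

#### 3.1.2 A characterization of the expressive power of Euclidean kernels

Let $h_p$ be the restriction of a labeling $h$ to the $p$-th layer. Define the layerwise *perceptron complexity*
$$\mathrm{pc}(h)=1+\max_p\ \min\{\deg P+\log\mathrm{wt}(P):P\text{ separates }h_p\},$$
where $p$ ranges over the layers that meet the domain of $h$. This quantity makes no reference to kernels.

**Theorem 3.** *Every labeling $h$ satisfies*
$$\frac{\mathrm{pc}(h)}{\tilde O(\log^2n)}\ \le\ \log\big(2\,\mathrm{mc}(h)\big)\ \le\ O(\mathrm{pc}(h)\log n).$$
*Moreover, $\log(2\,\mathrm{mc}(h))\ge\deg_\pm(h_p)/\tilde O(\log n)$ for every $p$.*

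Thus $h$ has inverse quasi-polynomial margin for some Euclidean kernel if and only if, on each layer, it is a threshold function of polylogarithmic degree and quasi-polynomial weight. Any threshold degree lower bound on a layer also gives an exponential lower bound against all Euclidean kernels, including kernels chosen with knowledge of $h$.

#### 3.1.3 Limitations on arbitrary kernels

For a class that treats the coordinates symmetrically, the restriction to Euclidean kernels can be dropped. The *layered polynomial kernel* of degree $D$ equals $k_D(x,y)$ when $x$ and $y$ lie in the same layer, and $0$ otherwise.

**Theorem 4.** *Let $\mathcal H$ be a class of labelings closed under permutations of the coordinates. Suppose that one kernel, not necessarily Euclidean, separates every $h\in\mathcal H$ with norm at most $B$. Then the layered polynomial kernel of some degree $\tilde O(\log(2B)\log n)$ separates every $h\in\mathcal H$ with norm at most $(2B)^{\tilde O(\log^2n)}$.*

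*For the best such $B$, the quantities $\log(2B)$ and $\max_{h\in\mathcal H}\mathrm{pc}(h)$ agree up to a factor polylogarithmic in $n$.*

Theorems 3 and 4 are proved in Appendix C.

## 4 Technical Overview

**Local approximation through the Johnson scheme.** A function of norm $B$ is close to a kernel expansion with $O(B^2/\epsilon^2)$ support vectors. Let $A$ contain these points and their complements. Each extreme Euclidean kernel has a characteristic length around a support vector, and another around its complement. Within these lengths it has a rapidly converging polynomial expansion, and beyond them it decays exponentially. So the function is close to a polynomial of degree $O(\log(B/\epsilon))$ on any region whose diameter is comparable to its distance from $A$. It remains to select, using low-degree polynomials, the local approximation that suits the input.

**A Newton expansion driven by Weighted Majority.** Newton's formula expands a smooth function of $d(x,c)$ around a sequence of nodes. Each step introduces a coordinate on which $x$ differs from the current node. We treat that coordinate as a counterexample given to a learner whose experts are the points of $A$, and we use the learner's hypothesis as the next node.

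Suppose that $x$ is close to $b\in A$. Then either the counterexample is one of the few coordinates where $x$ and $b$ differ, or it raises the weight of $b$. A potential argument shows that the remainder is small near *all* points of $A$, at a degree logarithmic in $|A|$. The remainder is also bounded by a single nonnegative polynomial that does not depend on $c$. This polynomial gives a common denominator for tests of the form "$x$ is close to $c$".

**Gluing across scales.** We use these tests to locate the nearest point of $A$ and its distance from $x$, at first only up to a factor $e^{O(\sqrt{\log n})}$. We then recurse inside the resulting range of scales. The recursion has $O(\log\log\log n)$ levels and loses a constant factor at each.

## 5 Background

### 5.1 Johnson Scheme

**Fact 1 ([De, Fi]).** *Let $p\le n/2$. The real functions on $S_{p,n}$ decompose orthogonally as $V_0\oplus\dots\oplus V_p$. The space $V_j$ is spanned by the products $\prod_{l\le j}(x_{a_l}-x_{b_l})$ with $2j$ distinct indices. A matrix whose $(x,y)$ entry depends only on $\langle x,y\rangle$ acts as a scalar on each $V_j$. For the matrix $\binom{\langle x,y\rangle}{D}$ with $D\le p$, this scalar is $\binom{n-D-j}{p-D}\binom{p-j}{D-j}$ if $j\le D$, and $0$ otherwise.*

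Let $\omega_j$ be the projector onto $V_j$, scaled to have unit diagonal. As observed in [KL], every Euclidean kernel on $S_{p,n}$ has the form $\sum_j\gamma_j\omega_j$ with $\gamma_j\ge0$ and $\sum_j\gamma_j\le1$.

Let $\chi$ be a uniformly random product as in Fact 1. The matrix $\mathbb E[\chi(c)\chi(x)]$ depends only on $\langle c,x\rangle$ and has range $V_j$, so it is a positive multiple of $\omega_j$. Conditioning on $\chi(c)\ne0$ gives
$$\omega_j(c,x)=\mathbb E\prod_{l\le j}(x_{a_l}-x_{b_l}).\tag{1}$$
Here the $a_l$ are sampled without replacement from the support of $c$. The $b_l$ are sampled in the same way, independently, from the support of $\bar c$.

**Lemma 1.** *Let $\Omega$ be a layer or the whole cube. A polynomial of degree at most $D$ that is bounded in absolute value by $H$ on $\Omega$ agrees there with a polynomial of degree at most $D$ and weight at most $Hn^{O(D)}$.*

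*Proof.* On the cube, Möbius inversion bounds each multilinear coefficient by $2^DH$.

On a layer with $p\le n/2$ we may assume that $D\le p$ is an integer. The multilinear monomials of degree exactly $D$ span those of lower degree, so the function lies in the column space of their evaluation matrix $M$. We have $MM^\top=\binom{\langle x,y\rangle}{D}$. By Fact 1, its nonzero eigenvalues are at least $\binom{n-2D}{p-D}\ge n^{-2D}\binom np$. The shortest coefficient vector therefore has $\ell_2$ norm at most $Hn^D$, and $\ell_1$ norm at most $Hn^{3D/2}$. For $p>n/2$, complement the variables, which costs a factor $2^D$. ∎

### 5.2 Kernel Expansions

The next lemma is the standard perceptron argument.

**Lemma 2.** *If $f$ has norm at most $B$ for $k$, then $f$ is uniformly within $\epsilon$ of a sum $\sum_{i\le N}\pm\epsilon\,k(c_i,\cdot)$ with $N\le B^2/\epsilon^2$.*

*Proof.* Write $f=\langle w,\phi\rangle$ and start from $w'=0$. While some $x$ has $|\langle w-w',\phi(x)\rangle|>\epsilon$, add $\pm\epsilon\phi(x)$ to $w'$, using the sign of that inner product. Each step lowers $\|w-w'\|^2$ by at least $\epsilon^2$. ∎

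**Fact 2.** *A polynomial of degree at most $D$ and weight $W$ has norm at most $W(n+1)^{D/2}$ for $k_D$.*

Indeed, the features of $k_D$ are $(n+1)^{-D/2}x_{i_1}\cdots x_{i_D}$, where $0\le i_l\le n$ and $x_0=1$.

## A Proof of Theorem 1

Fix a domain $\Omega\subseteq\{0,1\}^n$ and a nonempty set of centers $A\subseteq\{0,1\}^n$. For $a\in\{0,1\}^n$ and $R,L\ge1$, define the *cell*
$$\mathcal C(a,R,L)=\big\{x\in\Omega:\ d(x,a)\le e^LR,\ \ \max(1,d(x,A))\ge R\big\},$$
and put
$$X(x)=e^L+d(x,a)/R.$$
Relative to $(a,R,L)$, a polynomial has *size* at most $D$ if its degree is at most $D$ and its absolute value is at most $X(x)^D$ on all of $\Omega$. Sizes add under multiplication.

**Definition 3.** A function $F:\Omega\to\mathbb R$ is *$(L,D,\epsilon)$-approximable* if for every $a$ and every $R\ge1$ there are polynomials $P,Q$ of size at most $D$ such that:

- $Q\ge0$ on $\Omega$;
- $Q\ge1$ and $|F-P/Q|\le\epsilon$ on $\mathcal C(a,R,L)$.

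Since $\mathcal C(a,1,\log n)=\Omega$, the goal is to reach $L=\log n$. Section A.1 treats $L\le L_*:=72^2$. Sections A.2 and A.3 pass from $36\sqrt L$ to $L$, and Section A.4 completes the proof.

### A.1 Local approximation over $S_{p,n}$

**Definition 4.** A function $\omega:\Omega\to[-1,1]$ is *tame with centers $c_+,c_-$* if there are $\theta_\pm\in[0,2]$ such that the functions $z_\pm(x)=\theta_\pm d(x,c_\pm)$ satisfy the following on $\Omega$.

1. $|\omega|\le3\exp(-\min(z_+,z_-)/32)$.
2. For each $z\in\{z_+,z_-\}$ there is a finite expansion $\omega=\sum_{s\ge0}T_s$, where $T_s$ is a polynomial of degree at most $s$ and $|T_s|\le z^s/s!$.

**Lemma 3.** *For $1\le p\le n/2$ and $c\in S_{p,n}$, each $\omega_j(c,\cdot)$ is tame on $S_{p,n}$ with centers $c,\bar c$. For $\theta\in[0,1]$, the function $(1-\theta)^{d(\cdot,c)}$ is tame on the cube with both centers equal to $c$.*

*Proof.* For the second claim take $\theta_\pm=\theta$ and $T_s=(-\theta)^s\binom{d(x,c)}{s}$.

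For the first, put $u=d(x,c)/2$, $\alpha=u/p$ and $\beta=1-u/(n-p)$. In (1) we have
$$\Pr[x_{b_l}=1]\le\Pr[x_{a_l}=0]=\alpha,\qquad \Pr[x_{a_l}=1]\le\Pr[x_{b_l}=0]=\beta.$$
Take $\theta_+=j/p$ and $\theta_-=2j/(n-p)$. Since $d(x,\bar c)=(p-u)+(n-p-u)$, we get
$$z_+=2j\alpha,\qquad 2j\beta\le z_-\le4j\beta.$$

*Decay.* The product in (1) vanishes unless the independent random sets $I=\{l:x_{a_l}=0\}$ and $I'=\{l:x_{b_l}=1\}$ coincide. Let $\mu=j\min(\alpha,\beta)$. The Chernoff bound holds for sampling without replacement [Ho], so each of the events $|I|<\mu/2$ and $j-|I'|<\mu/2$ has probability at most $e^{-\mu/8}$.

If neither event occurs and $I=I'$, then $s=|I|$ satisfies $\min(s,j-s)\ge\mu/2$. Given such a value of $|I|$, and given $I'$, the probability that $I=I'$ is at most $\binom js^{-1}\le2^{-\mu/2}$. Hence $|\omega_j(c,x)|\le3e^{-\mu/8}$. Finally, $\mu\ge\min(z_+,z_-)/4$.

*Expansions.* Write $x_{a_l}-x_{b_l}=1-y_l$ with $y_l=(1-x_{a_l})+x_{b_l}$. Expanding (1) gives the terms
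$$T_s=(-1)^s\binom js\,\mathbb E[y_1\cdots y_s],$$
each of degree at most $s$ in $x$. The expectation is a sum of $2^s$ probabilities. Each is at most $\alpha^s$, because sampling without replacement can only lower the chance that all samples fall in a given set. So $|T_s|\le(2j\alpha)^s/s!$.

For the other center write $x_{a_l}-x_{b_l}=-(1-y_l')$ with $y_l'=x_{a_l}+(1-x_{b_l})$. The same argument gives the bound $(2j\beta)^s/s!$. ∎

**Lemma 4.** *Let $K\ge1$ and $F=\sum_i\gamma_i\omega^{(i)}$, where $\sum_i|\gamma_i|\le e^K$ and each $\omega^{(i)}$ is tame with centers in $A$. Then $F$ is $(L,O(K),e^{-K})$-approximable for every $1\le L\le L_*$.*

*Proof.* Fix a cell and take $Q=1$. Since $X\ge e$, it suffices to approximate a single tame function $\omega$ on the cell to within $e^{-2K}$, by a polynomial of size $O(K)$.

Let $Y=128K$. If $\min(z_+,z_-)\ge Y$ throughout the cell, then $|\omega|\le3e^{-4K}\le e^{-2K}$ there, and we use the zero polynomial.

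Otherwise one of the two functions, say $z=\theta d(\cdot,c)$, has $z(x_0)<Y$ at some point $x_0$ of the cell. As $c\in A$, we have $\theta R\le\theta\max(1,d(x_0,c))\le Y$. Every $x\in\Omega$ satisfies $d(x,x_0)\le RX(x)$, so
$$z(x)\le Y+\theta RX(x)\le2YX(x).$$
On the cell this is at most $Y'=4e^{L_*}Y$. Put $D=\lceil4Y'\rceil=O(K)$ and $T=\sum_{s\le D}T_s$. On the cell,
$$|\omega-T|\le\sum_{s>D}\frac{z^s}{s!}\le e^{-D}e^{ez}\le e^{-Y'}\le e^{-2K}.$$
On all of $\Omega$ we have $|T|\le e^{2Y}X^D\le X^{D+2Y}$. ∎

### A.2 A Newton expansion driven by Weighted Majority

**Lemma 5.** *Let $a\in\{0,1\}^n$, $\rho\ge R>0$ and $\ell\ge2$, and let $t$ be a positive integer. Let $A'$ be a nonempty set of cube points within distance $\rho$ of $a$. Put $\lambda=4\log(3\rho/R)$ and $r=e^{10\ell}R$. There is a polynomial $Z$ of degree at most $t$ with the following properties on the cube.*

*(a) $0\le Z(x)\le\big(1+(d(x,a)+2\rho)/r\big)^t$ for all $x$.*

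*(b) $Z(x)\le|A'|^\lambda e^{-\ell t/2}$ whenever $d(x,a)\le\rho$ and $d(x,A')\le R$.*

*(c) Let $g$ be smooth on $[0,\infty)$, with $|g^{(s)}|\le H\,s!\,r^{-s}$ for $0\le s\le t$. For every cube point $c$ there is a polynomial $G$ of degree at most $t$ such that $|g(d(x,c))-G(x)|\le HZ(x)$ for all $x$.*

*Proof.* We build a tree of depth $t$. Each vertex carries a positive probability vector $\pi$ on $A'$, which is uniform at the root.

At a given vertex, let $\xi\in\{0,1\}^n$ be a coordinatewise majority under $\pi$, and let $q_i=\pi\{b:b_i\ne\xi_i\}\le1/2$. Note that $d(\xi,a)\le2\,\mathbb E_{b\sim\pi}d(b,a)\le2\rho$. Set
$$\delta=8\ell/\lambda,\qquad\eta_i=\min(1,\delta/q_i),\qquad\mu_i=e^{-\lambda\eta_i/4},$$
with $\eta_i=1$ if $q_i=0$. Call $i$ *heavy* if $q_i\ge\delta$, and let $M=\sum_{i\text{ heavy}}\mu_i$. Always $\eta_iq_i\le\delta$, with equality for heavy $i$. Every other coordinate has $\mu_i=e^{-\lambda/4}=R/(3\rho)$.

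Each outgoing edge has a literal, a weight and a rate.

- If $M>e^\ell R$, the vertex is a *query vertex*. For each heavy $i$ and each $\beta\in\{0,1\}$, it has an edge with literal $x_i=\beta$, weight $\mu_i/M$ and rate $\eta_i/4$.
- Otherwise it is an *expansion vertex*. For each $i\in[n]$, it has an edge with literal $x_i=1-\xi_i$, weight $1/r$ and rate $\eta_i$.

Along an edge with literal $x_i=\beta$ and rate $\eta$, the child receives the vector
$$\pi'(b)\propto\pi(b)\,\big(1+\eta\,\mathbf 1[b_i=\beta]\big).$$
Let $W_v(x)$ be the product of the weights and of the indicators of the literals on the path to $v$. Define $Z=\sum_{v\text{ leaf}}W_v$.

*Proof of (a).* The outgoing edges satisfied by $x$ have total weight $1$ at a query vertex. At an expansion vertex they have total weight $d(x,\xi)/r\le(d(x,a)+2\rho)/r$.

*Proof of (b).* Choose $b\in A'$ with $d(x,b)\le R$, and let
$$\Phi_s=\sum_{v\text{ at depth }s}W_v(x)\,\pi_v(b)^{-\lambda}.$$
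Then $\Phi_0=|A'|^\lambda$ and $Z(x)\le\Phi_t$. Consider an edge satisfied by $x$, with coordinate $i$ and rate $\eta\le1$. With $m=\pi\{b':b'_i=x_i\}$,
$$\frac{\pi(b)}{\pi'(b)}=\begin{cases}\dfrac{1+\eta m}{1+\eta}\le e^{-\eta(1-m)/2}&\text{if }b_i=x_i,\\[2mm] 1+\eta m\le e^{\eta m}&\text{if }b_i\ne x_i.\end{cases}$$
The second case occurs for at most $R$ coordinates.

At a query vertex we have $1-m\ge q_i$. In the first case, $\pi(b)^{-\lambda}$ is multiplied by at most $e^{-\lambda\delta/8}=e^{-\ell}$. In the second it is multiplied by at most $1/\mu_i$. So the total contribution of the children to the potential is at most that of the parent times
$$e^{-\ell}+R/M\le2e^{-\ell}.$$

At an expansion vertex we have $m=q_i\le1/2$. The two multipliers are now at most $\mu_i$ and $e^{\lambda\delta}=e^{8\ell}$. The point $x$ satisfies $d(x,\xi)\le3\rho$ edges. Separating heavy coordinates from the others in the first case, the corresponding factor is at most
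$$\frac1r\Big(M+3\rho\cdot\frac R{3\rho}+Re^{8\ell}\Big)\le3e^{-2\ell}\le2e^{-\ell}.$$
Since $2e^{-\ell}\le e^{-\ell/2}$, we get $\Phi_t\le|A'|^\lambda e^{-\ell t/2}$.

*Proof of (c).* Write $u=d(x,c)$. Given a vertex $v$, list the expansion vertices strictly above it, and let $u_1,\dots,u_s$ be the distances from $c$ to their majority vectors. Define the scaled divided difference
$$g_v(u)=r^s\,g[u_1,\dots,u_s,u],$$
with repeated nodes allowed. The mean value theorem for divided differences gives $|g_v|\le H$.

At a query vertex, $W_vg_v(u)=\sum_wW_wg_w(u)$, where $w$ ranges over the children.

At an expansion vertex put $u'=d(\xi,c)$. Then $u-u'=\sum_i\pm\mathbf 1[x_i\ne\xi_i]$, with the plus sign exactly when $\xi_i=c_i$. The recurrence for divided differences gives
$$W_v(x)\,g_v(u)=W_v(x)\,g_v(u')+\sum_w\pm W_w(x)\,g_w(u).$$
Neither the signs nor the number $g_v(u')$ depends on $x$.

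Applying these identities from the root down yields
$$g(u)=G(x)+\sum_{v\text{ leaf}}\pm W_v(x)\,g_v(u),$$
where $G$ is a linear combination of the polynomials $W_v$. The last sum is at most $HZ(x)$ in absolute value. ∎

### A.3 Gluing across scales

In this section $K\ge1$, $|A|\le e^K$ and $L>L_*$. Fix $a$ and $R\ge1$, and measure sizes relative to $(a,R,L)$. Put
$$\ell=\sqrt L,\qquad\Delta=e^{12\ell},\qquad R_j=\Delta^jR,\qquad J=\lceil\ell/12\rceil.$$
Since $\ell>72$, we have $e^LR\le R_J\le e^{2L}R/6$ and $J+1\le\ell/4$. Let
$$A'=\{a\}\cup\{b\in A:d(b,a)\le2R_J\},$$
so that $|A'|\le e^{2K}$. We first construct distance tests whose denominator does not depend on the center.

**Lemma 6.** *Let $\kappa\ge K\ell$ be an integer, $\Lambda=e^{\kappa\ell}$ and $0\le j\le J$. There are polynomials $V_j\ge1$ and $U_{j,b}\ge0$, for $b\in A'$, of size $O(\kappa)$ with the following property. Whenever $d(x,a)\le e^LR$, the ratio $\psi_{j,b}=U_{j,b}/V_j$ satisfies:*

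- *$\psi_{j,b}(x)\le1$;*
- *$\psi_{j,b}(x)\le\Lambda^{-2}$ if $d(x,b)\ge R_{j+1}$;*
- *$\psi_{j,b}(x)\ge e^{-\kappa}$ if $d(x,b)\le R_j$.*

*Proof.* Apply Lemma 5 with $\rho=2R_J$, with $R_j$ in place of $R$, and with $t=36\kappa$. Thus $r=e^{10\ell}R_j$ and $\lambda\le8L$. The function $g(u)=(1+u/(2r))^{-\kappa}$ satisfies
$$|g^{(s)}|/s!\le\binom{\kappa+s-1}{s}(2r)^{-s}\le2^\kappa r^{-s}.$$
Let $E=2^\kappa Z$. Part (c) gives polynomials $G_b$ with $|g(d(x,b))-G_b(x)|\le E(x)$. Define
$$U_{j,b}=G_b^2/2,\qquad V_j=1+\Lambda^2E^2.$$
Part (a) gives $Z\le X^{3t}$. Also $|G_b|\le1+E$ and $2^\kappa\le\Lambda\le X^\kappa$. Hence both polynomials have size $O(\kappa)$.

Abbreviate $g=g(d(x,b))$. Since $U_{j,b}\le g^2+E^2$, we have $\psi_{j,b}\le\max(g^2,\Lambda^{-2})\le1$. If $d(x,b)\ge R_{j+1}$, then $g\le(e^{2\ell}/2)^{-\kappa}\le\Lambda^{-1}$, which gives the second claim.

If $d(x,b)\le R_j$, then part (b) and the inequality $KL\le\kappa\ell$ give
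$$E\le2^\kappa e^{16KL}e^{-18\kappa\ell}\le\Lambda^{-1}.$$
In this case $g\ge e^{-\kappa/4}$, so $G_b\ge e^{-\kappa/4}/2$. Also $V_j\le2$. Hence $\psi_{j,b}\ge e^{-\kappa/2}/16\ge e^{-\kappa}$. ∎

**Lemma 7.** *Suppose that $|F|\le e^K$ on $\Omega$, and that $F$ is $(36\ell,D,\epsilon)$-approximable with $D\ge K\ell$. Then $F$ is $(L,\,C\ell D,\,\epsilon+e^{-D})$-approximable, where $C\ge1$ is an absolute constant.*

*Proof.* Apply Lemma 6 with $\kappa=\lceil240D\rceil$. Let $R'_j=R_{\max(j-1,0)}$. For $0\le j\le J$ and $b\in A'$, let $P_{j,b},Q_{j,b}$ be the polynomials given by the hypothesis for the cell $\mathcal C(b,R'_j,36\ell)$. As $e^{36\ell}=\Delta^3$, they satisfy
$$|P_{j,b}(x)|,\ Q_{j,b}(x)\le\big(\Delta^3+d(x,b)/R'_j\big)^D\qquad(x\in\Omega).\tag{2}$$
Define
$$w_{j,b}=\prod_{i=j}^J(\Lambda\psi_{i,b}),\qquad V=\prod_{i=0}^JV_i,$$
$$P=V\sum_{j,b}w_{j,b}P_{j,b},\qquad Q=V\sum_{j,b}w_{j,b}Q_{j,b}.$$

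Each $Vw_{j,b}$ is a nonnegative polynomial of size $O(J\kappa)=O(\ell D)$. The right side of (2) is at most $X^{3D}$, and there are at most $\ell e^{2K}$ pairs $(j,b)$. So $P$ and $Q$ are polynomials of size $O(\ell D)$, and $Q\ge0$ on $\Omega$.

Now fix $x\in\mathcal C(a,R,L)$. For $b\in A'$, let $m_b$ be the least $m\ge0$ with $d(x,b)\le R_m$. Then $m_b\le J+1$ and $m_a\le J$. Let $j^*=\min_bm_b\le J$, attained at $b^*$. We claim that
$$\max(1,d(x,A))\ge R'_{j^*}.\tag{3}$$
For $j^*\le1$ this is part of the definition of the cell. For $j^*\ge2$, the points of $A'$ are farther than $R_{j^*-1}$ from $x$, and the points of $A\setminus A'$ are farther than $R_J$.

Assign to each pair the integer
$$\nu=\nu(j,b)=|j-m_b+1|+m_b-1-j^*.$$
Since $m_b\ge j^*$, we have
$$j-j^*\le\nu,\qquad m_b-j\le\nu+2.\tag{4}$$
For $j\le i\le m_b-2$ we have $d(x,b)>R_{i+1}$, so $\psi_{i,b}(x)\le\Lambda^{-2}$. All the other tests are at most $1$. Therefore
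$$w_{j,b}\le\Lambda^{J+1-j-2\max(m_b-1-j,\,0)}=\Lambda^{J+1-j^*-\nu}.$$
On the other hand, $J+1\le\ell/4$ gives
$$w^*:=w_{j^*,b^*}\ge(\Lambda e^{-\kappa})^{J+1-j^*}\ge\Lambda^{J+1-j^*-1/4}.$$
Hence $w^*\ge1$ and $w_{j,b}\le\Lambda^{1/4-\nu}w^*$.

*Pairs with $\nu\le0$.* By (4), $j\le j^*$ and $d(x,b)\le R_{j+2}\le\Delta^3R'_j$. Together with (3), this puts $x$ in $\mathcal C(b,R'_j,36\ell)$. Thus $Q_{j,b}\ge1$ and $|P_{j,b}-FQ_{j,b}|\le\epsilon Q_{j,b}$ at $x$. These pairs contribute at most $\epsilon Q$ to $|P-FQ|$. The pair $(j^*,b^*)$ has $\nu=0$, so $Q\ge Vw^*\ge1$.

*Pairs with $\nu\ge1$.* By (4),
$$\Delta^3+d(x,b)/R'_j\le2\Delta^{\nu+3}\le\Delta^{5\nu}.$$
So (2) and the choice of $\kappa$ give
$$|P_{j,b}-FQ_{j,b}|\le2e^Ke^{60\ell\nu D}\le2e^K\Lambda^{\nu/4}.$$
Each such pair therefore contributes at most $2e^K\Lambda^{-1/2}Vw^*$. Their total is at most
$$2\ell e^{3K}e^{-120\ell D}\,Q\le e^{-D}Q.$$

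Adding the two contributions gives $|P-FQ|\le(\epsilon+e^{-D})Q$ at $x$. ∎

### A.4 Putting it all together

For a layer, take $\Omega=S_{p,n}$. We may assume $1\le p\le n/2$. Indeed, a one-point layer is trivial, and complementing all bits preserves both degrees and the property of being a Euclidean kernel on a layer. For a Gaussian mixture, take $\Omega=\{0,1\}^n$. On this finite set the kernel is a finite convex combination of kernels $(1-\theta)^{d(x,y)}$ with $\theta\in[0,1]$.

Lemma 2, with accuracy $\epsilon/2$, gives a kernel expansion $F$ with $|f-F|\le\epsilon/2$. If the expansion is empty, take $P=0$ and $Q=1$. Otherwise let $A$ consist of its support vectors and their complements, and put $K=\log(8B^2/\epsilon^2)$. Then $|A|\le e^K$. By Section 5.1 and Lemma 3, $F$ is a combination of tame functions with centers in $A$. The absolute values of the coefficients sum to at most $2B^2/\epsilon\le e^K$. In particular $|F|\le e^K$.

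Let $L_0=\log n$ and $L_{i+1}=36\sqrt{L_i}$. Stop at the first index $I$ with $L_I\le L_*$. Each step replaces $L_i/36^2$ by its square root, so $2^I=O(\log\log n)$.

By Lemma 4, $F$ is $(L_I,D_I,e^{-K})$-approximable with $D_I=O(K)$. We may assume $D_I\ge KL_*$. Now apply Lemma 7 for $i=I-1,\dots,0$, setting $D_i=C\sqrt{L_i}\,D_{i+1}$. Each application multiplies the ratio of size to scale range by $36C$:
$$D_i/L_i=36C\cdot D_{i+1}/L_{i+1}.$$
In particular $D_i\ge KL_i$ throughout, so the hypothesis of Lemma 7 holds at every step. We obtain
$$D_0=O\big((36C)^IK\log n\big)=\tilde O(\log(B/\epsilon)\log n).$$
The sizes at least double at each step, so the total error is at most
$$e^{-K}+\sum_{i=1}^Ie^{-D_i}\le2e^{-K}\le\epsilon/2.$$

Finally, take $R=1$ and any $a$. The cell is all of $\Omega$, and $X\le2n$. We get polynomials $P,Q$ of degree at most $D_0$, bounded by $(2n)^{D_0}$ on $\Omega$, with $Q\ge1$ and $|f-P/Q|\le\epsilon$. Lemma 1 gives the weight bound.

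If $\epsilon=1/2$ and $hf\ge1$, then $hP\ge Q/2\ge1/2$. So $2P$ separates $h$. ∎

## B Proof of Theorem 2

We construct a function of small norm that oscillates about $\log B$ times at each of about $\log n$ distance scales.

Let $p=\lfloor n/2\rfloor$, $\sigma=1/\log n$ and $K=\lfloor(\log B)/5\rfloor\ge1$. Fix $c\in S_{p,n}$, and write $u(x)=d(x,c)/2$. On the layer, $u$ takes the values $0,\dots,p$. Define
$$f(x)=2e\,\mathrm{Re}\,(1+u)^{-\sigma-iK}=2e\,(1+u)^{-\sigma}\cos\big(K\log(1+u)\big).$$

**The norm.** Consider the probability measure $d\nu=\Gamma(\sigma)^{-1}\tau^{\sigma-1}e^{-\tau}d\tau$ and the Gaussian mixture $k(x,y)=\int e^{-\tau d(x,y)/2}d\nu(\tau)$. Euler's integral gives
$$f(x)=\int m(\tau)\,e^{-\tau u(x)}\,d\nu(\tau),\qquad m(\tau)=2e\,\mathrm{Re}\,\frac{\Gamma(\sigma)\,\tau^{iK}}{\Gamma(\sigma+iK)}.$$
Let $\phi_\tau$ be a feature map for $e^{-\tau d/2}$, for instance the square root of its kernel matrix. Then $x\mapsto(\phi_\tau(x))_\tau$ is a feature map for $k$ into a vector-valued $L^2(\nu)$. The vector $(m(\tau)\phi_\tau(c))_\tau$ represents $f$, so $f$ has norm at most $\sup|m|$.

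The product formulas for $\Gamma$ and $\sinh$ give
$$\Big|\frac{\Gamma(\sigma)}{\Gamma(\sigma+iK)}\Big|^2=\prod_{l\ge0}\Big(1+\frac{K^2}{(\sigma+l)^2}\Big)\le\Big(1+\frac{K^2}{\sigma^2}\Big)\frac{\sinh\pi K}{\pi K}.$$
Hence the norm is $O(e^{2K}\log n)=O(B^{2/5}\log n)$. This is at most $B$ for large $n$.

**The degree.** Let $h=\mathrm{sign}(f)$ on the points of the layer where $|f|\ge1$. The amplitude $2e(1+u)^{-\sigma}$ is at least $2$. As $u$ runs through $K,\dots,p$, the phase $K\log(1+u)$ increases in steps smaller than $1$. So every multiple of $\pi$ in its range is within $1/2$ of the phase at some integer $u$, and there $|f|\ge2\cos(1/2)>1$. It follows that $h$, as a function of $u$, changes sign at least
$$\frac K\pi\log\frac{1+p}{1+K}-2=\Omega(\log B\log n)$$
times.

Now symmetrize as in [MP]. Averaging a separating polynomial over the coordinate permutations that fix $c$ gives, on the layer, a univariate polynomial in $u$ of no larger degree. It still separates $h$, so its degree is at least the number of sign changes.

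**A labeling of the entire layer.** The function $f$ takes at most $p+1$ values on the layer. Some $\zeta\in[0,1]$ is at distance at least $1/(2p+4)$ from all of them. Then $(2p+4)(f-\zeta)$ separates a labeling of the entire layer, and this labeling keeps the sign changes found above. The norm of this function for the Gaussian mixture $(k+1)/2$ is $O(nB^{2/5}\log n)$. This is at most $B$ when $B\ge n^2$ and $n$ is large. ∎

## C Proofs of Theorems 3 and 4

We first record a consequence of Fact 2. Suppose that each $h_p$ is separated by a polynomial of degree at most $D$ and weight at most $W$. The layered polynomial kernel of degree $D$ is Euclidean, and its feature space is the direct sum of $n+1$ spaces, one for each layer. It therefore separates $h$ with norm at most
$$W(n+1)^{(D+1)/2}.\tag{5}$$

*Proof of Theorem 3.* A separating polynomial has weight at least $1$. So (5) applies with $D\le\mathrm{pc}(h)$ and $W\le e^{\mathrm{pc}(h)}$, which gives the upper bound.

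For the lower bounds, note that $\mathrm{mc}(h)\ge1$. Take $f\in\mathcal J_n(2\,\mathrm{mc}(h))$ separating $h$, and apply Theorem 1 to its restriction to each layer. Each $h_p$ is then separated by a polynomial of degree at most $D=\tilde O(\log(2\,\mathrm{mc}(h))\log n)$ and weight $n^{O(D)}$. Thus $\deg_\pm(h_p)\le D$ and $\mathrm{pc}(h)=O(D\log n)$. ∎

*Proof of Theorem 4.* We use the standard averaging of a kernel over a group. Let $\phi$ be the given feature map, and fix $h\in\mathcal H$. The class is closed under permutations, so for each permutation $\sigma$ there is a vector $w_\sigma$ of norm at most $B$ with $h(x)\langle w_\sigma,\phi(\sigma x)\rangle\ge1$ on the domain of $h$. Put
$$\bar\phi(x)=\frac1{\sqrt{n!}}\big(\phi(\sigma x)\big)_\sigma,\qquad\bar w=\frac1{\sqrt{n!}}(w_\sigma)_\sigma.$$
Then $\|\bar\phi(x)\|\le1$, $\|\bar w\|\le B$, and $\langle\bar w,\bar\phi\rangle$ separates $h$.

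The kernel of $\bar\phi$ depends only on the orbit of the pair $(x,y)$ under coordinate permutations. That orbit is determined by $\|x\|$, $\|y\|$ and $\langle x,y\rangle$, so the kernel is Euclidean. Hence every $h\in\mathcal H$ is separated by a member of $\mathcal J_n(B)$.

By Theorem 1 and (5), the layered polynomial kernel of some degree $D=\tilde O(\log(2B)\log n)$ separates all of $\mathcal H$ with norm $n^{O(D)}=(2B)^{\tilde O(\log^2n)}$.

Theorem 3 also gives $\max_h\mathrm{pc}(h)\le\tilde O(\log^2n)\log(2B)$. Conversely, by (5), a single layered polynomial kernel separates the whole class with norm $\exp\big(O(\max_h\mathrm{pc}(h)\log n)\big)$. ∎
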